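# Sharp outage thresholds for a double accelerated distributed optimisation algorithm over time-varying directed networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hu et al. added heavy-ball and Nesterov momentum to the gradient-tracking method TV-AB. They proved linear convergence under bounded connectivity windows and left the benefit of momentum unproved. This article determines how far their connectivity assumption can be relaxed. The objectives are smooth and strongly convex, the positive weights are bounded below, and the network works normally a positive fraction of the time, with arbitrary links during the remaining outages. If outages last at most $T$ steps, the best worst-case asymptotic convergence factor is $1-\Theta(T^{-2})$ without momentum and $1-\Theta(T^{-3/2})$ with it. If outages are unbounded, let $\tau(t)$ be the fraction of length-$t$ windows that lie inside an outage. A linearly convergent tuning exists when $\tau(t)=o(1/t)$ without momentum, and when $\tau(t)=o(1/\sqrt t)$ with it. Neither $o$ can be replaced by $O$. The lower bounds require at least five agents and a sufficiently large fixed condition number. They cover all constant uncoordinated step-sizes and all constant momentum parameters in $[0,1/2]$. In particular, there is one network on which TV-AB diverges for every step-size, for almost all data of a quadratic problem, while the suitably tuned momentum algorithm converges linearly.

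## 1 | INTRODUCTION

A network of $m\ge2$ agents is to solve

$$\min_{x\in\mathbb R^n} f(x)=\frac1m\sum_{i=1}^m f_i(x),\tag{1}$$

where only agent $i$ can evaluate $\nabla f_i$, and messages travel along directed links that change with time.

Gradient tracking solves (1) at a linear rate with constant step-sizes. DIGing and Push-DIGing [3] do so over time-varying networks. The AB and Push-Pull methods [4, 5] combine row- and column-stochastic weights, and TV-AB [2] is their time-varying version. Hu et al. [1] equipped TV-AB with two momentum terms and uncoordinated parameters, and related momentum methods are analysed in [6]. The time-varying results all assume uniform connectivity, and the step-size bound of [1] is exponentially small in the length of the connectivity window. In [1], acceleration is seen in simulations and its proof is posed as an open problem.

Acceleration has been proved for other algorithms, on fixed directed networks [12] and on time-varying networks with doubly stochastic weights [7]. The latter work, by Li and Lin, gives the closest upper bound. Its complexity grows as the $3/2$ power of the window length, whereas the analyses of plain gradient tracking in [3, 8] use step-sizes of the order of its inverse square.

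Unbounded windows have been treated for push-sum averaging with logarithmically growing intervals [9], for gradient methods with diminishing step-sizes under moment conditions [10], and for doubly stochastic tracking under a uniform contraction in conditional expectation [8]. On the negative side, Wang et al. [11] construct periodic networks on which stochastic Push-Pull loses its linear speed-up. These works do not identify which outages a constant step-size method survives on a directed network.

We answer this question for the algorithm of [1]. The answer depends on whether the momentum parameters $\beta_i$ may approach $1/2$:

| Momentum allowed | Best factor, outages $\le T$ | Sufficient tail $\tau(t)$ | Insufficient tail $\tau(t)$ |
|---|---|---|---|
| $0\le\beta_i\le\beta_*<1/2$, including TV-AB | $1-\Theta(T^{-2})$ | $o(t^{-1})$ | $O(t^{-1})$ |
| $0\le\beta_i\le1/2$ | $1-\Theta(T^{-3/2})$ | $o(t^{-1/2})$ | $O(t^{-1/2})$ |

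Here the condition number and the other network parameters are fixed. The contributions are as follows.

i. Linear convergence is proved with unbounded outages and uncoordinated parameters. Only the largest step-size has to be positive (Theorem 1).

ii. Matching lower bounds are proved for every tuning in the table, when $m\ge5$ and the condition number is large enough (Theorem 2). The counterexample networks are complete graphs outside their outages.

iii. The momentum of [1] therefore gives a worst-case speed-up of exact order $\sqrt T$ (Corollary 1), and it can restore convergence where no step-size of TV-AB works (Corollary 2). This answers the acceleration question of [1] with respect to the outage length. No claim is made about optimal dependence on the condition number.

Section 2 gives the model. Section 3 proves convergence, Section 4 constructs the counterexamples, and Section 5 concludes. The lemmas are proved in the Appendices.

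## 2 | PRELIMINARIES AND ALGORITHM

### 2.1 | Notations

The Euclidean norm is $|\cdot|$. For a stack $u=(u^1,\dots,u^m)$ of local vectors, put

$$\|u\|_\infty=\max_i|u^i|,\qquad \|u\|_1=\sum_i|u^i|,\qquad \operatorname{osc}u=\max_{i,j}|u^i-u^j|.$$

Matrices of size $m\times m$ act on the agent index. The all-one vector is $\mathbf 1$, the coordinate vectors are $e_i$, and $\nabla F(s)=(\nabla f_i(s^i))_{i=1}^m$.

### 2.2 | Problem and network model

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient. We write $Q=L/\mu$ and denote the solution of (1) by $x^*$.

**Assumption 2.** The graph $\mathcal G_k$ at time $k$ has all self-loops. The matrix $A_k$ is row-stochastic and $B_k$ is column-stochastic. Their $(i,j)$ entries are at least $w>0$ if $j\to i$ in $\mathcal G_k$, and zero otherwise.

**Definition 1.** Fix an integer $C\ge1$. Time $k$ is *regular* if every agent can reach every agent by a walk whose successive links belong to $\mathcal G_k,\dots,\mathcal G_{k+C-1}$. An *outage* is a maximal run of non-regular times. The *outage tail* is

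$$\tau(t)=\limsup_{N\to\infty}\frac1N\#\{k<N:\text{ none of }k,\dots,k+t-1\text{ is regular}\}.$$

**Assumption 3.** $\tau(1)\le1-\sigma$ for some $\sigma>0$.

**Remark 1.** If every $C_0$ consecutive graphs have a strongly connected union, as in [1], then every time is regular for $C=(m-1)C_0$. The setting of [1] is thus the case without outages.

### 2.3 | The double accelerated algorithm

Let $D_\alpha=\operatorname{diag}(\alpha_i)$, $D_\beta=\operatorname{diag}(\beta_i)$ and $\bar\alpha=\max_i\alpha_i$. In terms of $d_k=x_k-A_{k-1}x_{k-1}$, the recursion analysed in [1, (11) and Appendix D] is

$$\begin{aligned}
d_{k+1}&=D_\beta(I+A_k)d_k-D_\alpha y_k,\\
x_{k+1}&=A_kx_k+d_{k+1},\\
y_{k+1}&=B_ky_k+\nabla F(s_{k+1})-\nabla F(s_k),\qquad s_k=x_k+D_\beta d_k.
\end{aligned}\tag{2}$$

Here $x_0,d_0$ are arbitrary and $y_0=\nabla F(s_0)$. TV-AB is the case $D_\beta=0$, $D_\alpha=\alpha I$. We put $\gamma_i=1-2\beta_i$ and measure performance by the asymptotic convergence factor

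$$\rho=\limsup_{k\to\infty}\|x_k-\mathbf 1x^*\|_\infty^{1/k}.$$

The algorithm *converges linearly* if $\rho<1$ and *diverges* if $\rho>1$.

**Definition 2.** For $\beta_*\in[0,1/2]$, a *$\beta_*$-tuning* is a choice of constants $\alpha_i\ge0$, not all zero, and $\beta_i\in[0,\beta_*]$. It is *coordinated* if these constants do not depend on $i$. Set

$$p=2\ \text{ if }\beta_*<\tfrac12,\qquad p=\tfrac32\ \text{ if }\beta_*=\tfrac12 .$$

Since $A_k+I$ has eigenvalue $2$, condition (23) of [1] forces $\max_i\beta_i<1/2$. Definition 2 therefore covers all non-negative momenta admitted there.

## 3 | CONVERGENCE ANALYSIS

Assumptions 1–3 hold throughout this section. Fix an integer $t\ge1$, a number $\gamma\in(0,1]$ and a $\tfrac12$-tuning with

$$\gamma\le\gamma_i\le2\gamma\quad(i=1,\dots,m).\tag{3}$$

Put $\eta=L\bar\alpha/\gamma$. In the lemmas and proofs we rescale and translate so that $L=1$ and $x^*=0$.

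Let $\chi_k=1$ if none of $k,\dots,k+t-1$ is regular, and $\chi_k=0$ otherwise. Define

$$\theta=(w/2)^C,\qquad \delta=\frac{\theta}{t+C},\qquad \delta_k=(1-\chi_k)\delta,\qquad \bar A_k=\frac{I+A_k}2 .$$

### 3.1 | Auxiliary relations

The first lemma spreads the contraction of regular times over outages shorter than $t$. It is a time-dependent form of the norm construction of Rota and Strang [13].

**Lemma 1.** There are seminorms $|\cdot|_{A,k}$ such that

$$\operatorname{osc}u\le|u|_{A,k}\le2\operatorname{osc}u,\qquad |A_ku|_{A,k+1}\le(1-\delta_k)|u|_{A,k}.$$

The same holds for $\bar A_k$, with seminorms $|\cdot|_{\bar A,k}$. On stacks with zero sum it also holds for $B_k$, with norms $|\cdot|_{B,k}$ and with $\|\cdot\|_1$ in place of $\operatorname{osc}$.

*Proof.* See Appendix A.

Let $v_0=\mathbf 1$ and $v_{k+1}=B_kv_k$. The next lemma adapts the auxiliary iterate familiar from heavy-ball analyses [14].

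**Lemma 2.** There are vectors $q_k\ge0$ in $\mathbb R^m$ with $\mathbf 1^Tq_k\le1/\gamma$, and points $z_k\in\mathbb R^n$, such that

$$z_{k+1}=z_k-q_{k+1}^TD_\alpha y_k,$$

$$\max\{|x_k^i-z_k|,\,|s_k^i-z_k|\}\le\operatorname{osc}x_k+\|d_k\|_\infty/\gamma .$$

The numbers $h_k=q_{k+1}^TD_\alpha v_k$ lie in $[0,m\eta]$, and $\liminf_N N^{-1}\sum_{k<N}h_k\ge c_0\eta$ for a constant $c_0=c_0(m,w,C,\sigma)>0$.

*Proof.* See Appendix B.

With $\bar y_k=\mathbf 1^Ty_k/m$, the analysis uses five quantities:

$$Z_k=|z_k|,\quad V_k=\|d_k\|_\infty,\quad U_k=|d_k|_{\bar A,k},\quad X_k=|x_k|_{A,k},\quad Y_k=|y_k-v_k\bar y_k|_{B,k}.$$

The gain from momentum comes from separating $U_k$ from $V_k$. Recursion (2) averages the momenta, so their disagreement can be much smaller than their size.

**Lemma 3.** Let $m\eta\le1$ and $E_k=X_k+Y_k+V_k/\gamma$. Then

$$\begin{aligned}
Z_{k+1}&\le(1-\mu h_k)Z_k+m\eta E_k,\\
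V_{k+1}&\le(1-\gamma)V_k+m\gamma\eta(Z_k+E_k),\\
U_{k+1}&\le(1-\delta_k)U_k+8\gamma V_k+4m\gamma\eta(Z_k+E_k),\\
X_{k+1}&\le(1-\delta_k)X_k+2\min\{U_{k+1},2V_{k+1}\},\\
Y_{k+1}&\le(1-\delta_k)Y_k+4m\big(X_k+\tfrac32V_{k+1}+\tfrac12V_k\big).
\end{aligned}$$

*Proof.* See Appendix C.

### 3.2 | Main results

**Theorem 1.** Under Assumptions 1–3 there is $c=c(m,w,C,\sigma,Q)>0$ with the following property. If a $\tfrac12$-tuning satisfies (3) and, for some integer $t\ge1$,

$$\eta\le c\gamma,\qquad \eta t^2\min\{1,\gamma t\}\le c,\qquad \tau(t)\le c\,\eta t,\tag{4}$$

then $\rho\le e^{-c\eta}$ for every $x_0,d_0$.

*Proof.* Define

$$a_V=4m\eta,\quad a_U=\frac{80m\gamma\eta}{\delta},\quad a_X=\frac{8\min\{a_U,a_V\}}\delta,\quad a_Y=\frac{8m(a_X+2a_V)}\delta,$$

and $\varepsilon=a_X+a_Y+a_V/\gamma$. We have $\eta t\le c$, by the first condition of (4) if $\gamma t\le1$ and by the second otherwise. Since $1/\delta\le(1+C)t/\theta$, there is $K'=K'(m,w,C)$ with

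$$\varepsilon\le K'\big(\eta t^2\min\{1,\gamma t\}+\eta t+\eta/\gamma\big)\le3K'c.$$

For small $c$ we thus have $\varepsilon\le1$ and $m\eta\le\frac12\min\{\gamma,\delta\}$. Put

$$W_k=\max\{Z_k,\ V_k/a_V,\ U_k/a_U,\ X_k/a_X,\ Y_k/a_Y\}.$$

Then $E_k\le\varepsilon W_k$ and $Z_k+E_k\le2W_k$. Applying the inequalities of Lemma 3 in order gives

$$Z_{k+1}\le(1-\mu h_k+m\eta\varepsilon)W_k,\qquad \frac{V_{k+1}}{a_V}\le\Big(1-\frac\gamma2\Big)W_k,$$

$$\max\Big\{\frac{U_{k+1}}{a_U},\frac{X_{k+1}}{a_X},\frac{Y_{k+1}}{a_Y}\Big\}\le\Big(1-\frac\delta2+\delta\chi_k\Big)W_k .$$

The bound on $X_{k+1}$ uses $U_{k+1}\le2a_UW_k$ and $V_{k+1}\le a_VW_k$. Because $\mu h_k\le m\eta\le\frac12\min\{\gamma,\delta\}$,

$$W_{k+1}\le(1-\mu h_k+m\eta\varepsilon+\delta\chi_k)W_k.\tag{5}$$

Lemma 2, the bound $\delta\le1/t$ and the third condition of (4) now give

$$\limsup_k k^{-1}\ln W_k\le-\eta\,(c_0/Q-3mK'c-c).$$

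This is at most $-c\eta$ for small $c$. Finally, $\|x_k\|_\infty\le Z_k+E_k\le2W_k$. ∎

**Remark 2.** Consider the tunings

$$\begin{aligned}
p=2:&\qquad \beta_i=0,&& L\bar\alpha=c\,t^{-2},\\
p=\tfrac32:&\qquad \beta_i=\tfrac12(1-t^{-3/2}),&& L\bar\alpha=c\,t^{-3}.
\end{aligned}$$

With $\gamma=1-2\beta_i$, both have $\eta=ct^{-p}$ and meet the first two conditions of (4). For them,

$$\tau(t)\le c^2t^{1-p}\quad\Longrightarrow\quad\rho\le\exp(-c^2t^{-p}).\tag{6}$$

## 4 | LOWER BOUNDS

In Sections 4.1 and 4.2, the constructed networks have $m\ge5$, $w=1/(4m)$ and $C=1$. A time is then regular exactly when the graph is complete. Such a time is also regular for every larger $C$. The objectives are

$$f_i(x)=\tfrac12(x-b_i)^T\operatorname{diag}(1,Q)(x-b_i),\qquad x\in\mathbb R^2.\tag{7}$$

"Almost all data" refers to Lebesgue measure on $(x_0,d_0,b_1,\dots,b_m)$.

The construction exploits one mechanism. During an outage, an agent listens alternately to two agents that disagree. Its gradient increments alternate in sign, and the network delivers the two signs to different receivers. A persistent disagreement thus produces a tracking error that grows linearly in time.

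### 4.1 | Auxiliary relations

Consider the coordinate of (7) with curvature $\lambda\in\{1,Q\}$. After subtracting $x^*$ and dividing $y$ by $\lambda$, one step of (2) is the linear map $M(A,B)$ on states $(x,d,y)\in\mathbb R^{3m}$ given by

$$d^+=D_\beta(I+A)d-\lambda D_\alpha y,\qquad x^+=Ax+d^+,\qquad y^+=By+s^+-s,\tag{8}$$

where $s=x+D_\beta d$. We use three elementary facts.

- Every $M(A,B)$ fixes $(\mathbf 1,0,0)$ and preserves the complementary hyperplane $\mathcal X=\{\mathbf 1^Ty=\mathbf 1^Ts\}$. Every state of $\mathcal X$ is an initial state, obtained with $b=s-y$.
- If the state grows exponentially along a subsequence, then $\rho>1$. Indeed, $d_{k+1}=x_{k+1}-A_kx_k$ and $\|y_k\|_1\le\|y_0\|_1+\sum_{l<k}\|s_{l+1}-s_l\|_1$.
- The data with $\rho\le1$ form a linear subspace, as do the data with $\rho<r$ for a given $r>0$.

Hence a periodic network whose period matrix has spectral radius above $1$ gives divergence for almost all data.

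A *letter* is one of the following pairs $(A,B)$, where $H=\frac12(I+\mathbf 1\mathbf 1^T/m)$:

- the idle letter $\mathsf I=(I,I)$;
- the complete-graph letters $\mathsf H=(H,H)$, $\mathsf S_\pm=(H,\,H\pm w(e_1-e_4)e_5^T)$ and $\mathsf R_\pm=(H\pm w\mathbf 1(e_1-e_2)^T,\,H)$;
- the letter $\mathsf P_1$ with links $1\to3\to4$, and the letter $\mathsf P_2$ with links $2\to3\to5$. These use uniform weights: each receiver averages with its sender in $A$, and each sender passes on one half in $B$.

All letters satisfy Assumption 2. A *word* $\mathsf W$ is a finite sequence of letters applied from left to right, and $M_{\mathsf W}$ is its matrix. Let $u=(0,0,e_1-e_4)$ and $\ell(x,d,y)=y^5$. The *gain* of a word is $G(\mathsf W)=\ell M_{\mathsf W}u$.

**Lemma 4.** For any words $\mathsf W_1,\dots,\mathsf W_r$, the signs in $\mathsf W=\mathsf W_1\mathsf S_\pm\cdots\mathsf W_r\mathsf S_\pm$ can be chosen so that

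$$|\operatorname{tr}M_{\mathsf W}|\ge\prod_{j=1}^r\big(w|G(\mathsf W_j)|\big).$$

*Proof.* See Appendix D.

Every tuning has a natural time scale $1/g$. Let $g_i\ge0$ solve $g_i^2(g_i+\gamma_i)=\alpha_i$, and relabel the agents so that $g=g_1>0$ is the largest. Then

$$\alpha_i\le g^2(g+\gamma_i)\ \text{ for all }i,\qquad \alpha_1=g^2(g+\gamma_1).\tag{9}$$

The next two lemmas show that an outage of length $O(1/g)$ amplifies the error, while normal operation damps it at rate only $O(g^p)$.

**Lemma 5.** Let $\lambda=1$. There is $R=R(m)\ge4$ such that, for every $\tfrac12$-tuning with $g$ small enough in terms of $m$, the word

$$\mathsf O=\mathsf I^{N_0}(\mathsf P_1\mathsf P_2)^{N_0},\qquad N_0=\lceil R/g\rceil,$$

satisfies $w|G(\mathsf O)|\ge3$.

*Proof.* See Appendix E.

**Lemma 6.** Let $\lambda=1$. There is $K_1=K_1(m)$ such that the following hold for every $\beta_*$-tuning with $g$ small enough in terms of $m$ and $\beta_*$.

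(a) If $\mathsf H$ is applied repeatedly to $(\mathbf 1,0,\mathbf 1)$, then each of $|y_k^5|$ and $|\bar y_k|$ is at least $e^{-K_1g^pk}$ for infinitely many $k$.

(b) There is $c'>0$, depending on the tuning, such that for infinitely many $N$ one of the four words $\mathsf I^j\mathsf R_\pm\mathsf H^N$, $j\in\{1,2\}$, has $w|G|\ge c'e^{-K_1g^pN}$.

*Proof.* See Appendix F.

**Lemma 7.** There is $c_2=c_2(m)>0$ such that, for a coordinated tuning with $\lambda\alpha<c_2$ or $\lambda\alpha>2m$, all letter matrices are invertible. When $\beta=0$, this refers to their action on $(x,y)$, which $d$ does not influence.

*Proof.* See Appendix G.

### 4.2 | Main results

**Theorem 2.** Let $m\ge5$ and $\beta_*\in[0,1/2]$. There are constants $K,Q_0$, depending only on $m$ and $\beta_*$, with the following property. For the objectives (7) with $Q\ge Q_0$ and every $\beta_*$-tuning, there is an integer $T_0\ge1$ such that:

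(a) algorithm (2) diverges for almost all data on some periodic network whose outages have length at most $T_0$ and for which $\tau(1)\le\min\{\frac12,KT_0^{1-p}\}$;

(b) on the fixed network $A_k=B_k=H$, it has $\rho\ge\exp(-KT_0^{-p})$ for almost all data.

*Proof.* Choose $g_0\in(0,1]$ so that Lemmas 5 and 6 apply for $g\le g_0$, and so that $18K_1Rg_0^{p-1}\le\frac12$ and $2g_0^2<c_2$. Put $Q_0=6m/g_0^3$.

Suppose first that $g>g_0$. Then $Q\alpha_1>6m$ by (9). For $\lambda=Q$,

$$\operatorname{tr}M(H,H)=\operatorname{tr}\big(D_\beta(I+H)\big)+2\operatorname{tr}H-Q\sum_i\alpha_i(1+\beta_i)<-3m.$$

The matrix has size $3m$, so its spectral radius exceeds $1$. Both claims hold on the fixed network, with $T_0=1$.

Suppose now that $g\le g_0$. Take $\lambda=1$ and $T_0=3N_0\le6R/g$. Apply Lemma 4 to the word from Lemma 6(b) and $r=\lceil2K_1g^pN\rceil$ copies of $\mathsf O$. This gives a word $\mathsf W$ with

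$$|\operatorname{tr}M_{\mathsf W}|\ge c'e^{-K_1g^pN}3^r\ge c'e^{K_1g^pN}.$$

For a large admissible $N$ this exceeds $3m$, so repeating $\mathsf W$ gives divergence.

The pieces of $\mathsf W$ are separated by complete graphs, so every outage has length at most $T_0$. For large $N$,

$$\tau(1)\le\frac{rT_0+2}{N}\le3K_1g^pT_0\le\min\big\{\tfrac12,\ 3K_1(6R)^pT_0^{1-p}\big\}.$$

This proves (a) with $K=3K_1(6R)^p$.

For (b), the state $(\mathbf 1,0,\mathbf 1)$ lies in $\mathcal X$. Along its trajectory, $\bar y_k$ is therefore the mean of $s_k=x_k+D_\beta(x_k-Hx_{k-1})$. Lemma 6(a) gives $\rho\ge e^{-K_1g^p}\ge\exp(-KT_0^{-p})$ for this state, and hence for almost all data. ∎

**Corollary 1 (bounded outages).** Fix $m\ge5$, $\beta_*$ and $Q\ge Q_0$. Consider all problems on $\mathbb R^2$ satisfying Assumption 1 with $\mu=1$, $L=Q$, and all networks with $w=1/(4m)$, $C=1$, $\tau(1)\le\frac12$ and outages of length at most $T\ge1$. The infimum over $\beta_*$-tunings of the worst-case factor $\rho$ lies between

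$$\exp(-KT^{-p})\qquad\text{and}\qquad\exp\big(-c^2(T+1)^{-p}\big).$$

*Proof.* Since $\tau(T+1)=0$, the upper bound is (6). For the lower bound, use Theorem 2(a) if $T_0\le T$ and Theorem 2(b) otherwise. ∎

**Corollary 2 (unbounded outages).** Fix $\beta_*\in[0,1/2]$.

(i) Under Assumptions 1 and 2, with any $m,w,C$, suppose that $\liminf_{t\to\infty}t^{p-1}\tau(t)=0$. Then some coordinated $\beta_*$-tuning converges linearly from every initial point.

(ii) For (7) with $m\ge5$ and $Q\ge Q_0$, every $\beta_*$-tuning diverges for almost all data on some network with $\tau(t)\le Kt^{1-p}$ for all $t$.

(iii) In the setting of (ii), a single such network serves for all coordinated $\beta_*$-tunings.

*Proof.* (i) We have $\tau(t_0)<1$ for some $t_0$. Regular times then have lower density at least $(1-\tau(t_0))/t_0$, so Assumption 3 holds. Now choose $t$ satisfying the hypothesis of (6).

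(ii) The network of Theorem 2(a) has $\tau(t)\le\tau(1)\le Kt^{1-p}$ for $t\le T_0$, and $\tau(t)=0$ for $t>T_0$.

(iii) Consider the words that end with a complete graph and whose periodic repetition satisfies the tail bound. There are countably many. List them as $\mathsf V_1,\mathsf V_2,\dots$ so that each occurs infinitely often, and form the network $\mathsf V_1^{n_1}\mathsf V_2^{n_2}\cdots$. Choose

$$n_j\ge j\,\big(l_j+\operatorname{length}(\mathsf V_{j+1})\big),$$

where $l_j$ is the time at which block $j$ begins. No outage crosses the end of a word, and an unfinished word occupies a vanishing fraction of the elapsed time. The network therefore obeys the tail bound.

Given a coordinated tuning, the proof of Theorem 2 supplies a curvature $\lambda$ and a listed word $\mathsf V$ with spectral radius $\Lambda>1$. In that proof either $\lambda\alpha>6m$ or $\lambda\alpha\le2g_0^2<c_2$. By Lemma 7, the singular values of all letter matrices are at least some $c_3\in(0,1]$. When $\beta=0$ we omit $d$, which removes only zero eigenvalues.

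Whenever $\mathsf V_j=\mathsf V$, the transition matrix up to the end of block $j$ has norm at least

$$\Lambda^{n_j}c_3^{l_j}\ge(\Lambda c_3^{1/j})^{n_j}.$$

That block ends by time $n_j(1+\operatorname{length}(\mathsf V))$, so the growth is exponential along a subsequence. As $(\mathbf 1,0,0)$ is fixed, some state of $\mathcal X$ grows exponentially, and the algorithm diverges for almost all data. ∎

**Remark 3.** Take $\beta_*=0$ in (iii). On the resulting network, TV-AB diverges for every $\alpha>0$, for almost all data. Its tail satisfies $\tau(t)\le K/t=o(t^{-1/2})$. By (i) with $\beta_*=\frac12$, a tuning with momentum converges linearly on the same network and objectives.

**Remark 4.** Suppose the successive outage lengths form a stationary ergodic sequence distributed as $\omega$, with $\mathbb E\,\omega^p<\infty$. At most $N$ outages begin before time $N$, so almost surely $\tau(t)\le\mathbb E[\omega;\omega\ge t]=o(t^{1-p})$. A finite second moment thus suffices for TV-AB, and a finite moment of order $3/2$ suffices with momentum. The lower bounds use deterministic schedules and are not asserted for independent outages.

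### 4.3 | Scope of the lower bounds

The lower bounds concern recursion (2). Changing the points at which gradients are evaluated removes the mechanism behind them.

**Proposition 1.** Under Assumptions 1–3, take $D_\beta=0$ in (2) and replace the definition of $s_k$ by $s_{k+1}=s_k+(x_k-s_k)/t$, with $s_0$ arbitrary and $t\ge1$ an integer. There is $c=c(m,w,C,\sigma,Q)>0$ such that $0<L\bar\alpha t\le c$ and $\tau(t)\le cL\bar\alpha t$ imply $\rho\le e^{-cL\bar\alpha}$. In particular, some tuning converges linearly whenever $\tau(t)\to0$.

*Proof.* Use the notation of Section 3 with $\gamma=1$. The statements of Lemma 2 that do not involve $s_k$ remain valid. Put $S_k=\|s_k-\mathbf 1z_k\|_\infty$ and redefine $E_k=S_k+Y_k$.

Now $|\bar y_k-\nabla f(z_k)|\le S_k$. As in Appendix C, this gives $\|y_k\|_\infty\le m(Z_k+E_k)$ and the same bound on $Z_{k+1}$. Since $\|s_{k+1}-s_k\|_\infty\le(X_k+S_k)/t$, we also have

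$$\begin{aligned}
X_{k+1}&\le(1-\delta_k)X_k+4m\eta(Z_k+E_k),\\
S_{k+1}&\le(1-1/t)S_k+X_k/t+m\eta(Z_k+E_k),\\
Y_{k+1}&\le(1-\delta_k)Y_k+4m(X_k+S_k)/t .
\end{aligned}$$

Take $a_X=16m\eta/\delta$, $a_S=2a_X+4m\eta t$ and $a_Y=8m(a_X+a_S)/(t\delta)$. Each is $O(\eta t)$. For small $c$, the quantity $W_k=\max\{Z_k,X_k/a_X,S_k/a_S,Y_k/a_Y\}$ satisfies (5) with $\varepsilon=a_S+a_Y$, and the conclusion follows as in Theorem 1. ∎

## 5 | CONCLUSIONS AND FUTURE WORK

The bounded-window assumption of [1] can be replaced by the tail condition $\tau(t)=o(t^{-1/2})$. With at least five agents and a large enough condition number, no constant tuning with momenta in $[0,1/2]$ handles all tails of order $t^{-1/2}$. Without momentum the threshold is $t^{-1}$. For outages of length at most $T$, momentum improves the optimal worst-case rate by a factor of order $\sqrt T$.

The rates are asymptotic and the constants have not been optimised. The sharp joint dependence on $T$ and $Q$, the thresholds for two-way links, and lower bounds for independent random outages are not settled here.

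## APPENDIX A: PROOF OF LEMMA 1

A product of $C$ consecutive matrices $A_l$, $\bar A_l$ or $B_l$ that starts at a regular time has all entries at least $\theta$. In the first two cases it contracts $\operatorname{osc}$ by the factor $1-\theta$. In the third it contracts $\|\cdot\|_1$ on zero-sum stacks by the same factor. Each single matrix is non-expansive in the same sense. Define

$$|u|_{A,k}=\sup_{l\ge k}\frac{\operatorname{osc}(A_{l-1}\cdots A_ku)}{\prod_{j=k}^{l-1}(1-\delta_j)} .$$

The lower bound and the one-step inequality follow from the definition.

For the upper bound, suppose $[k,l)$ contains $N$ times with $\chi_j=0$. Form $r=\lfloor N/(t+C)\rfloor$ successive groups of $t+C$ such times. The interval spanned by each group contains a regular time and its whole window of length $C$. The numerator is therefore at most $(1-\theta)^r\operatorname{osc}u$. The denominator is $(1-\delta)^N\ge(1-\theta)^{r+1}$, and $\theta\le\frac12$. The other two cases are identical. ∎

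## APPENDIX B: PROOF OF LEMMA 2

By compactness there are stochastic vectors with $\phi_k^T=\phi_{k+1}^TA_k$ for all $k$. The matrices $P_k=D_\beta(I+A_k)$ are non-negative with row sums $1-\gamma_i$. Put

$$q_k^T=\sum_{l\ge k}\phi_l^TP_{l-1}\cdots P_k,\qquad z_k=\phi_k^Tx_k+(q_k-\phi_k)^Td_k .$$

Then $q_k^T=\phi_k^T+q_{k+1}^TP_k$, and (3) gives $1/(2\gamma)\le\mathbf 1^Tq_k\le1/\gamma$. Hence

$$z_{k+1}=\phi_k^Tx_k+q_{k+1}^Td_{k+1}=z_k-q_{k+1}^TD_\alpha y_k.$$

The distance bounds hold because $q_k-\phi_k$ is non-negative with sum at most $1/\gamma-1$, and $\beta_i\le\frac12$. Since $0\le v_k^i\le m$, we have $0\le h_k\le m\eta$.

Let $k$ be regular. If $\gamma\ge\frac14$, use $q_k^i\ge\phi_k^i\ge w^C$. If $\gamma<\frac14$, use $P_l\ge A_l/4$ and $q_k^T\ge q_{k+C}^TP_{k+C-1}\cdots P_k$. In both cases,

$$q_k^i\ge(w/4)^C/(2\gamma)\quad\text{for all }i.$$

Regularity and the self-loops also give $v_l^i\ge w^{l-k}$ for all $l\ge k+C$.

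List the regular times as $k_1<k_2<\cdots$. For large $r$, Assumption 3 gives

$$\sum_{j\le r}(k_{j+C+1}-k_j)\le(C+1)k_{r+C+1}\le2(C+1)r/\sigma .$$

At least half of these differences are therefore at most $J=4(C+1)/\sigma$. For each such $j$, the time $k=k_{j+C+1}-1\ge k_j+C$ has $h_k\ge\frac12(w/4)^Cw^J\eta$, as is seen by keeping only the agent with step-size $\bar\alpha$. These times have lower density at least $\sigma/2$, so $c_0=\frac\sigma4(w/4)^Cw^J$ works. ∎

## APPENDIX C: PROOF OF LEMMA 3

Column-stochasticity gives $\bar y_k=\frac1m\sum_i\nabla f_i(s_k^i)$. Put $\tilde y_k=y_k-v_k\bar y_k$. By Lemma 2,

$$|\bar y_k-\nabla f(z_k)|\le X_k+V_k/\gamma,\qquad\|y_k\|_\infty\le m(Z_k+E_k).$$

Write

$$z_{k+1}=z_k-h_k\nabla f(z_k)-h_k(\bar y_k-\nabla f(z_k))-q_{k+1}^TD_\alpha\tilde y_k.$$

A gradient step of size $h_k\le1$ contracts the distance to $x^*$ by the factor $1-\mu h_k$. This gives the first inequality.

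With $\Gamma=\operatorname{diag}(\gamma_i)$, we have $d_{k+1}=(I-\Gamma)\bar A_kd_k-D_\alpha y_k$ and $\bar\alpha=\gamma\eta$. The second inequality follows. So does the third, using $\gamma_i\le2\gamma$ and $|\cdot|_{\bar A,k+1}\le4\|\cdot\|_\infty$.

The fourth follows from $x_{k+1}=A_kx_k+d_{k+1}$ and $\operatorname{osc}d_{k+1}\le\min\{U_{k+1},2V_{k+1}\}$.

For the fifth, let $\Delta_k=\nabla F(s_{k+1})-\nabla F(s_k)$. Then

$$\tilde y_{k+1}=B_k\tilde y_k+\big(\Delta_k-v_{k+1}\mathbf 1^T\Delta_k/m\big).$$

The bracket has zero sum and $\|\cdot\|_1$-norm at most $2m\|s_{k+1}-s_k\|_\infty$. It remains to use Lemma 1 and

$$s_{k+1}-s_k=(A_k-I)x_k+(I+D_\beta)d_{k+1}-D_\beta d_k .\qquad∎$$

## APPENDIX D: PROOF OF LEMMA 4

By (8), $M_{\mathsf S_\pm}=M_{\mathsf H}\pm w\,u\ell$. Multiply $\operatorname{tr}M_{\mathsf W}$ by the product of the $r$ signs and average over all $2^r$ choices. Only the term containing every rank-one factor survives, and it equals

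$$w^r\operatorname{tr}\big(u\ell M_{\mathsf W_r}\cdots u\ell M_{\mathsf W_1}\big)=w^r\prod_jG(\mathsf W_j).$$

Some choice of signs has absolute value at least that of the average. ∎

## APPENDIX E: PROOF OF LEMMA 5

Run $\mathsf O$ from the state $u$. Constants in $O_R(\cdot)$ depend only on $m$ and $R$, and constants in $O(\cdot)$ are absolute. We take $g\le1$ small in terms of $m$ and $R$.

*Step 1: a priori bounds.* Let $\nu=\max\{\|x\|_\infty,\|d\|_\infty/g,g\|y\|_1\}$. For any letter, (9) gives

$$|(d^+)^i|\le(1-\gamma_i)g\nu+g(g+\gamma_i)\nu=g(1+g)\nu .$$

Hence $\|x^+\|_\infty\le(1+2g)\nu$ and $\|s^+-s\|_\infty\le6\nu$, so $\nu^+\le(1+6mg)\nu$. Initially $\nu=2g$. For $k\le3N_0\le6R/g$ it follows that

$$x_k,s_k=O_R(g),\qquad d_k=O_R(g^2).$$

*Step 2: agents 1 and 2 separate.* Neither agent receives any message. Agent 2 stays at zero. Agent 1 satisfies

$$-x_k^1=\sum_{l<k}\psi(k-l)\,y_l^1,\qquad\psi(j)=\alpha_1\sum_{i=0}^{j-1}(1-\gamma_1)^i .$$

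By (9), $0\le\psi(j)\le g^3j+g^2$. The geometric sum is at least $j/(1+j\gamma_1)$, so $\psi(j)\ge g^2$ for $j\ge1/g$.

For $l\le N_0$ we have $y_l^1=1+s_l^1=1+O_R(g)$. Afterwards $y^1$ is halved at every other step, and the increments of $s^1$ are $O_R(g^2)$. Thus

$$y^1_{N_0+j}=2^{-\lceil j/2\rceil}y^1_{N_0}+O_R(g^2).\tag{E1}$$

At least $(R-1)/g$ indices $l$ satisfy $0\le l\le N_0-1/g$. For $N_0\le k\le3N_0$ we obtain

$$-x_k^1\ge(R-1)g\,(1-O_R(g))-O_R(g^3)\ge Rg/2 .$$

Let $k_j=N_0+2j$ for $0\le j<N_0$. Then $\Sigma:=\sum_jx^1_{k_j}\le-R^2/2$.

*Step 3: agent 3 converts the separation into tracking error.* For $k=k_j$, up to errors $O_R(g^2)$,

$$\begin{aligned}
x^3_{k+1}&=\tfrac12(x_k^3+x_k^1),& y^3_{k+1}&=\tfrac12(y_k^3+y_k^1)+x^3_{k+1}-x_k^3,\\
x^3_{k+2}&=\tfrac12x^3_{k+1},& y^3_{k+2}&=\tfrac12y^3_{k+1}+x^3_{k+2}-x^3_{k+1}.
\end{aligned}$$

Since $y^3_{N_0}=0$, these relations and (E1) give $y_k^3=O(1)$ and $\sum_j|y^1_{k_j}|=O(1)$.

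For $a\in\{0,1\}$ put $\xi_a=\sum_jx^3_{k_j+a}$ and $\upsilon_a=\sum_jy^3_{k_j+a}$. Summing over $j$, and absorbing boundary terms, gives the following up to errors $O(1)$:

$$2\xi_1=\xi_0+\Sigma,\quad2\xi_0=\xi_1,\quad\upsilon_1=\tfrac12\upsilon_0+\xi_1-\xi_0,\quad\upsilon_0=\tfrac12\upsilon_1+\xi_0-\xi_1 .$$

Hence $\xi_1-\xi_0=\Sigma/3+O(1)$ and $\upsilon_1=2\Sigma/9+O(1)$.

Agent 5 never sends, and it receives $\frac12y^3_{k_j+1}$ for each $j$. Therefore

$$G(\mathsf O)=\tfrac12\upsilon_1+s^5_{3N_0}=\Sigma/9+O(1)\le-R^2/18+O(1).$$

Choose $R$ so that the right-hand side is at most $-3/w$, and then take $g$ small. ∎

## APPENDIX F: PROOF OF LEMMA 6

(a) Subtracting the fixed vector $(\mathbf 1,0,0)$ does not change $y_k$, so we may start from $(0,0,\mathbf 1)$. The stack $\pi_k=y_k-\mathbf 1-s_k$ has zero sum, starts at zero, and satisfies $\pi_{k+1}=\frac12\pi_k+(H-I)s_k$. Consequently,

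$$\|y_k-\mathbf 1\|_\infty\le3\max_{l\le k}\|s_l\|_\infty.\tag{F1}$$

Suppose that $k\le g^{-p}/36$ and $\|y_l\|_\infty\le2$ for all $l<k$. For these $l$,

$$|d^i_{l+1}|\le(1-\gamma_i)\|d_l\|_\infty+2g^2(g+\gamma_i).$$

Induction gives $\|d_l\|_\infty\le2g^2(1+gl)$ for $l\le k$. If $\beta_*<\frac12$, take $g\le1-2\beta_*$. Then $g\le\gamma_i$ for all $i$, and induction gives $\|d_l\|_\infty\le4g^2$.

For either value of $p$ we thus have $\|d_l\|_\infty\le4g^p$, and so $\|s_l\|_\infty\le6lg^p$, for $l\le k$. By (F1) and induction on $k$,

$$\tfrac12\le y_k^i\le\tfrac32\qquad\text{for all }i\text{ and all }k\le g^{-p}/36.\tag{F2}$$

We pass to an asymptotic bound by an elementary argument in the spirit of Turán's power-sum method [15]. Let $r=3m$ and $J=\lfloor g^{-p}/(36r)\rfloor$, which is at least $g^{-p}/(72r)$ for small $g$. Let $a_j$ be either $y^5_{jJ}$ or $\bar y_{jJ}$.

By the Cayley–Hamilton theorem, $(a_j)$ satisfies a linear recurrence of minimal order $r'\in[1,r]$. If $\zeta$ is the largest modulus of its characteristic roots, then $\limsup_j|a_j|^{1/j}=\zeta$. Vieta's formulae and (F2) give

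$$\tfrac12\le|a_{r'}|\le\tfrac32\big((1+\zeta)^{r'}-1\big).$$

Hence $\zeta\ge\ln(4/3)/r\ge1/(4r)$. Part (a) follows with $K_1=73r\ln(4r)$.

(b) By (8), the map $M_{\mathsf R_+}-M_{\mathsf R_-}$ sends $(x,d,y)$ to

$$2w\big[(x^1-x^2)(\mathbf 1,0,\mathbf 1)+(d^1-d^2)u'\big]$$

for a fixed vector $u'$. After one and two idle steps from $u$, agent 2 is at zero. The pair $(x^1,d^1)$ equals $(-\alpha_1,-\alpha_1)$ and $(d'-\alpha_1,d')$ respectively, for some $d'$. These pairs are linearly independent because $\alpha_1>0$.

Thus $(\mathbf 1,0,\mathbf 1)$ is a linear combination of the four vectors $M_{\mathsf I^j\mathsf R_\pm}u$, with coefficients independent of $N$. Apply $\ell M_{\mathsf H}^N$ and use (a). ∎

## APPENDIX G: PROOF OF LEMMA 7

In every letter, the matrices $A$, $I+A$ and $B$ are triangular with positive diagonal, or strictly diagonally dominant by rows or by columns. They are therefore invertible. Since there are finitely many letters, all eigenvalues of $AB$ and $(I+A)B$ have modulus in $[c_2,2m]$ for some $c_2=c_2(m)>0$.

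Suppose that (8) sends a state to zero. If $\beta>0$, then $x=0$, $\beta d=By$ and $(I+A)By=\lambda\alpha y$. If $\beta=0$ and $d$ is omitted, then $x=By$ and $ABy=\lambda\alpha y$. In both cases the condition on $\lambda\alpha$ forces $y=0$, and so the state is zero. ∎
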